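# Nested temperatures: random fields do not weaken separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested annealing exploits a small separator by optimizing both of its sides afresh whenever the separator changes. One might hope that a little disorder makes most of this work unnecessary. We show that it need not. Our cost functions have binary parameters and bounded interactions of a fixed finite range. They are not translation invariant, and every site carries an independent symmetric random field of small constant strength. First, we construct such a cost function on $\mathbb Z^2$ that almost surely has uncountably many ground states, any two of which differ on a set of positive upper density. This disproves the averaged zero-temperature form of the uniqueness conjecture of Dario, Harel and Peled. Second, assuming the randomized exponential time hypothesis, no algorithm minimizes all such perturbed functions on $n$ sites of $\mathbb Z^d$, $d\ge2$, in time $2^{n^{1-1/d-\delta}}$, for any $\delta>0$. The range and the noise strength do not depend on $\delta$. Under that hypothesis, the separator exponent is therefore optimal even in smoothed analysis.

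## 1. Introduction

### 1.1. Separators

Many cost functions in vision, circuit layout and physics are sums of terms that each involve a few nearby sites of a grid. Once a slab through the middle is fixed, the two halves can be optimized independently. Following Lipton and Tarjan [17], Rajasekaran and Reif [21] built *nested annealing* on this observation. They arrange the separators in a tree of zones, and anneal the children of a zone again after each move in the zone. For $n$ binary parameters in dimension $d$, recursion on separators finds an exact optimum in time $2^{O(n^{1-1/d})}$.

The expense comes from allowing that a change on a separator may change everything behind it. This can happen when the coefficients are exact. But nested annealing was also intended for physical systems, whose coefficients are never exact. We ask whether it can still happen in the presence of noise.

### 1.2. Two things that noise might do

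Noise might make the interior of a region forget its boundary. Imry and Ma [15] observed that random fields in an $L\times L$ square contribute an energy of order $L$, as much as the boundary does. Aizenman and Wehr [2] proved that, in two dimensions, the boundary cannot affect the spatial average of the quantity coupled to the field. For the Ising ferromagnet its influence even decays exponentially [1, 11].

Dario, Harel and Peled [9] gave quantitative bounds on spatial averages for general systems, translation invariant or not. They conjectured that the boundary also loses control of individual sites. At zero temperature, the averaged form of their conjecture ([9], equation (2.9) and the remarks after it) says that two ground states of a large box, under arbitrary boundary conditions, give the noised observable different values on a vanishing fraction of the sites.

Noise might also make optimization faster. This is the question of smoothed analysis [23]. The criterion of Beier and Vöcking [7] gives hardness when the noise shrinks polynomially with $n$, but leaves constant noise untouched. Constant errors tend to destroy the intended optimum of an unprotected instance [3]. For planar independent set, an exact optimum can be found in polynomial time if the algorithm may choose a small constant perturbation itself [5].

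We show that noise need do neither. Theorem 5.1 gives a two-dimensional counterexample to the averaged zero-temperature conjecture. Corollary 6.2 shows, under the randomized exponential time hypothesis, that the exponent $1-1/d$ cannot be lowered at a fixed small noise strength.

Both results use specially designed interactions among several bits, with a large but fixed range. They do not settle the translation-invariant or positive-temperature forms of the conjecture.

### 1.3. Nested temperatures

Suppose that a zone receives a message and passes a message to each of $A$ children. The noise in each child favours some messages over others. These preferences add up, and after enough levels they overpower any constraint.

To prevent this, we let the zone choose a *key* $u$, and send the children a random hash of the message and the key. The zone pays about $\theta\log u$ for its key. Minimizing over keys then acts like thermal averaging at temperature $\theta$. The minimum hardly depends on the incoming message, however large $A$ is. Yet a different incoming message changes what almost every child receives. We nest such zones, with higher temperatures nearer the root. In [21] the hierarchy of temperatures belongs to the algorithm; here it is written into the cost function.

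The device draws on the cascades of Derrida [10] and Ruelle [22], the Poisson representation of Li and El Gamal [16], and Wyner's coset coding [24]. Recursive protection against faults goes back to von Neumann [19] and Gács [13]. Repetition against errors in coefficients appears in [25], and our use of an expander's core follows Alon and Kahale [4]. Closest in spirit is the recent thermally and perturbatively stable two-dimensional spin model of Balasubramanian, Davydova, Lin and Thorngren [6].

### 1.4. Definitions and notation

Logarithms are to base 2, $[q]=\{1,\dots,q\}$, and $\operatorname{osc}T=\max T-\min T$. For a statement $P$, $[P]$ is its indicator.

A cost function on $\Lambda\subseteq\mathbb Z^d$ has *range* $r$ if $C=\sum_{v\in\Lambda}C_v$, where $C_v$ takes values in $[0,1]$ and depends only on the bits within distance $r$ of $v$. A law $\nu$ on $\mathbb R$ is *$\varepsilon$-weak* if it is symmetric and $\nu\{|g|>\varepsilon\}\le\varepsilon$. A centred Gaussian of small enough variance is an example. With $g_v$ independent of law $\nu$, put
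$$C^g(x)=C(x)+\sum_v g_vx_v .$$
A *ground state* is a configuration whose cost cannot be lowered by changing finitely many bits. Upper density is measured along the boxes $[-L,L]^d$.

A *drawing* of a sum of terms assigns a lattice point to each bit. It is *bounded* if a constant bounds the number of bits per point, the number of terms per bit, and the diameter and values of each term. Dilating the lattice and dividing the cost by a constant turns a bounded drawing into a cost function of fixed range. This only rescales $\varepsilon$, so we work with bounded drawings throughout.

### 1.5. Organization of this paper

Section 2 analyzes keys and temperatures. Section 3 uses them to build long, thin wires that withstand noise. Section 4 combines wires into parameters of arbitrarily high precision. Sections 5 and 6 prove the two main results.

## 2. Keys and temperatures

### 2.1. A single zone

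Call a real function $T$ on a finite set *$(\theta,R)$-flat* if $w=2^{-T/\theta}$ satisfies $\operatorname{avg}(w^2)\le R\,(\operatorname{avg}w)^2$. If $\operatorname{osc}T\le\theta$, then $T$ is $(\theta,2)$-flat.

**Lemma 2.1.** *Let $T_i:\Sigma_i\to\mathbb R$, $i\in[A]$, be $(\theta,R)$-flat. Let $M\ge8$ and $q\ge M^2R^A$. For $z\in Z$ and $u\in[q]$, let $\pi(z,u)$ be uniform on $\prod_i\Sigma_i$. Assume that, for $u\ne u'$, the joint law of $\pi(z,u)$ and $\pi(z,u')$ is at most $1+1/(2M)$ times the product law. Put*
$$T(z)=\min_u\Big\{\theta\lfloor\log u\rfloor+\sum_iT_i(\pi_i(z,u))\Big\}.$$
*Then there is a number $c$ such that, for all $z$ and $t$,*
$$\Pr[T(z)>c]\le 2/M,\qquad \Pr[T(z)\le c-t]\le 2M\,2^{-t/\theta}.$$
*In particular, $\operatorname{osc}T\le2\theta\log M$ except with probability $4|Z|/M$.*

**Proof.** Choose $c$ so that $W_u=2^{(c-\sum_iT_i(\pi_i(z,u)))/\theta}$ has mean $M$. This choice does not depend on $z$ or $u$. Flatness gives $\mathbb EW_u^2\le M^2R^A\le q$.

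If $T(z)\le c-t$, then $2\cdot2^{-t/\theta}W_u\ge u$ for some $u$. Since $\sum_{u\ge1}\Pr[Y\ge u]\le\mathbb EY$ for $Y\ge0$, the second bound follows.

Let $X$ count the keys with $W_u\ge u$. If $X>0$, then $T(z)\le c$. We have
$$\mathbb EX=\mathbb E\min(\lfloor W_1\rfloor,q)\ge\mathbb E\,(W_1-1-W_1^2/q)\ge M-2$$
and $\operatorname{Var}X\le\mathbb EX+(\mathbb EX)^2/(2M)$. By Chebyshev's inequality, $\Pr[X=0]\le1/(M-2)+1/(2M)\le2/M$. The last assertion is a union bound with $t=2\theta\log M$. □

### 2.2. Nested zones

A *trellis* of length $a$ and width $N$ is a sequence of functions
$$\Phi_0(x,y_1),\ \Phi_1(y_1,y_2),\ \dots,\ \Phi_a(y_a,x')$$
with values in $[0,\infty]$. Here $x,x'$ are bits, and $y_t\in\{0,1\}^N$ is the symbol of *round* $t$. We require that the sum can be made finite exactly when $x=x'$.

Suppose that bit $i$ of round $t$ incurs an additional cost $f_{t,i}:\{0,1\}\to[0,5]$. Let $F(x)$ be the least total cost with both ends equal to $x$.

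**Lemma 2.2.** *Fix $k$ and let $A$ be large. There is a random trellis of length $a=A^k$ and width at most $A^3/5$ such that, for every fixed choice of the $f_{t,i}$,*
$$\Pr\big[\,|F(0)-F(1)|>1/4\,\big]\le\exp(-A^{1/3}).$$
*Its finite entries are multiples of $1/2$, bounded in terms of $A$ and $k$.*

**Proof.** We first build a *cable*. Let $M$ be a power of two between $100a^2$ and $200a^2$, and put
$$R=4M,\quad q=M^2R^A,\quad N=1+k\log q,\quad \theta_j=5N\cdot4^j,\quad \Sigma_j=\{0,1\}\times[q]^{k-j}.$$
Identify $\Sigma_0$ with $\{0,1\}^N$. Divide the rounds into nested zones, a zone of level $j$ being an interval of $A^j$ rounds. Give each zone of level $j<k$ an independent uniform permutation of $\Sigma_j$.

A zone of level $j\ge1$ with message $z\in\Sigma_j$ chooses a key $u\in[q]$ and pays $\theta_{j-1}\lfloor\log u\rfloor$. Each child receives the image of $(z,u)\in\Sigma_{j-1}$ under its own permutation. The message of the top zone is the end bit, and the message of a round is its symbol.

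A symbol determines the message and key of every zone containing its round. So the cable is a trellis: $\Phi_t$ checks that rounds $t$ and $t+1$ agree about every zone containing both, and each fee is charged at the zone's first round.

Consider the least cost of a zone as a function of its message. At level 0 it is $(\theta_0,R)$-flat. Suppose the children of a zone have $(\theta,R)$-flat costs, where $\theta$ is the temperature in the zone's fee. These costs are independent of the children's own permutations. Also $(1-1/q)^{-A}\le1+1/(2M)$, so Lemma 2.1 applies.

Put $w=2^{(c-T)/(4\theta)}$. Then $\Pr[w(z)^2\ge y]\le2M/y^2$, and so $\mathbb Ew(z)^2\le3\sqrt M$. By Markov's inequality, except with probability $3/\sqrt M+4/M\le0.4/a$, we have $\operatorname{avg}(w^2)\le M$ and $w\ge1$ on at least half of the messages. In that case $T$ is $(4\theta,R)$-flat.

There are fewer than $a$ zones of positive level. Applying the last assertion of Lemma 2.1 at the top, we find that with probability at least $1/2$ the cable's two costs differ by at most
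$$\Delta=2\theta_{k-1}\log M=O_k(A\log^2A).$$

Now run $\lfloor A^{3/2}\rfloor$ independent cables side by side, carrying bits $x_i$. At each end require the end bit to equal $\bigoplus_ix_i$. Add the cost $\Delta+e_ix_i$ for each $i$, where the $e_i$ are independent uniform multiples of $1/2$ in $[-\Delta,\Delta]$.

With this addition, each cable independently has probability at least $1/(8\Delta+2)$ that its two costs differ by at most $1/4$. One such cable suffices, because switching it changes the parity. For large $A$, the probability that there is none is at most $\exp(-A^{1/3})$. The total width is $O_k(A^{5/2}\log A)$. □

## 3. Wires

### 3.1. Networks and their implementations

A *network* is a sum of terms in which each bit occurs in at most two terms. We shall implement networks in two ways, so we isolate what is needed.

Each bit and each term has its own independent noise. Depending on its own noise, a bit may be *sound*. This means that it acts as one binary parameter, passes no other information between its two terms, and carries an extra unary cost of oscillation at most $\eta$. A term whose bits are sound has an effective table, determined by its nominal table and by the noise of the term and its bits.

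A term is *clean* if its bits are sound and the difference of its effective and nominal tables has oscillation at most $\eta$. An implementation is *$\eta$-faithful* if every term is clean with probability at least $1-\eta$.

In the *direct* implementation each bit is a lattice site, sound when $|g_v|\le\eta$. For terms of bounded size it is $\eta$-faithful once $\varepsilon$ is small enough.

### 3.2. The construction

A *wire* is a network with two distinguished bits, its terminals. Its *table* $T(x,x')$ is its least cost given the terminal values, excluding the unary costs of the terminals and normalized to have minimum 0. The table is *good* if
$$T(0,0),\,T(1,1)\le1\qquad\text{and}\qquad T(0,1),\,T(1,0)\ge K.$$

Take the trellis of Lemma 2.2, and let $b\le A^3$ be five times its width. Let $K\ge10$ be an integer exceeding by at least 1 every finite total cost of the trellis, including the $f_{t,i}$. Put $p=A^{-k-4}$ and $\eta=p/(10ab)$.

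We associate a random wire with every ordered tree whose internal nodes have $a$ children. A leaf gives a *bond*, the single term $2K[x\ne x']$.

For a root with subtrees $\tau_1,\dots,\tau_a$, draw a fresh trellis. Round $t$ consists of $b$ independent wires of shape $\tau_t$, in groups of five, with one group for each bit of $y_t$. Five bits *read* $y$ if at least four of them equal $y$.

Join rounds $t$ and $t+1$ by a term called a *repeater*. It reads the right terminals of round $t$ and the left terminals of round $t+1$, and evaluates $\Phi_t$. If a group cannot be read, or $\Phi_t=\infty$, its value is $2K$. Two more repeaters evaluate $\Phi_0$ and $\Phi_a$ and attach the new terminals.

**Lemma 3.1.** *Let $A$ be large. For every tree and every $\eta$-faithful implementation, with probability at least $1-p$ the terminals are sound and the table is good.*

**Proof.** A clean bond is good. For the induction step, assume that the $a+1$ repeaters are clean and that no group has two wires that are not good. This fails with probability at most $(a+1)\eta+2abp^2\le2p/3$. All terminals of the subwires are now sound. Ignore for the moment their unary costs and the errors of the repeaters.

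Let $f_{t,i}(y)$ be the least cost of a group that reads $y$ at both ends. Then $0\le f_{t,i}(y)\le5$: give the good wires the value $y$, and let the remaining wire take its minimum. A group with different readings at its ends has at least three wires with unequal terminals. Two of these are good, so the group costs at least $2K$.

Thus every configuration of cost below $2K$ is a finite-cost run of the trellis. Before normalization, the diagonal entries of the table are $F(0),F(1)\le K-1$, and the others are at least $2K$. The $f_{t,i}$ are independent of the fresh trellis. Hence $|F(0)-F(1)|\le1/4$ except with probability $\exp(-A^{1/3})\le p/3$.

The ignored costs have total oscillation at most $(2ab+a+1)\eta\le1/2$, so the table is good. □

### 3.3. Drawing a wire

All strands of a wire meet at its terminals, so the wire must taper towards its ends. So must each of its subwires.

**Lemma 3.2.** *Let $k\ge13$ and $\omega=\log b/\log(a-2)$, so that $\omega\le\min(1/4,4/k)$. For every $\ell_0$ there is an $\ell$ with $\ell_0\le\ell=O(\ell_0)$ and a wire with a bounded drawing in $[\ell]\times[0,w)$, where $w=O(\ell^\omega)$. Its terminals are at $(1,0)$ and $(\ell,0)$. The constants depend only on $A$, $k$ and $K$.*

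**Proof.** Put $\lambda=b^2$, so that $a-2\ge\lambda^2$. Define trees as follows.

- $B_0$ is a leaf, and $S_{j,j}=B_j$.
- For $i<j$, the children of $S_{i,j}$ are $B_i$, then $S_{i+1,j}$, then $a-3$ leaves, then $B_i$.
- For $h\ge1$, the children of $B_h$ are $S_{0,j}$, then $a-2$ copies of $B_{h-1}$, then $S_{0,j}$, where $j=\lfloor(h-1)/2\rfloor$.

By induction, $B_h$ has height at most $h$ and $S_{0,j}$ has height at most $2j$. The tree $B_h$ has at least $(a-2)^h\ge\lambda^{2h}$ leaves. Since $S_{0,j}$ has $O(a^j)$ leaves, $B_h$ has $\Theta((a-2)^h)$.

The *rank* of a leaf is its position counted from the nearer end. Let $\operatorname{def}\tau$ be the maximum over the leaves of $\tau$ of depth minus $\log_\lambda(\text{rank})$.

In $S_{i,j}$, a leaf of a constituent $B_t$ with $t>i$ has depth at most $2t+1$ and has a copy of $B_{t-1}$ on each side. It contributes at most 3, and the padding leaves contribute at most 1. So $\operatorname{def}S_{i,j}\le\max(3,1+\operatorname{def}B_i)$, and in particular $\operatorname{def}S_{0,j}\le3$. In $B_h$, the middle leaves have rank at least $\lambda^{2j}\ge\lambda^{h-2}$, so $\operatorname{def}B_h\le4$. Therefore $\operatorname{def}\tau\le5$ for every subtree $\tau$ of $B_h$.

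Number the leaves of $B_h$ from 1 to $\ell$. For a leaf $x$ below a node $u$, let $h_u(x)$ be its depth below $u$, and put
$$\phi_u(x)=\Big(\max_{z\text{ below }u}\big\{\lambda^{h_u(z)}-\lambda^5|x-z|\big\}\Big)^{1/2}.$$
These numbers have three properties.

(a) $\phi_x(x)=1$, $\phi_u(x)\le b^h$, and $\phi_u(x)\ge b\,\phi_{u'}(x)$ for the child $u'$ of $u$ above $x$.

(b) If $x$ is an end leaf of $u$, then $h_u(x)\le5$ and $\phi_u(x)\le b^5$. Indeed, $\lambda^{h_u(z)}\le\lambda^5(|x-z|+1)$ for all $z$ below $u$.

(c) $|\phi_u(x)-\phi_u(x+1)|\le\lambda^5/\phi_u(x)\le\lambda^5b^{-h_u(x)}$ when both leaves are below $u$.

A bond of the wire is specified by a leaf $x$ and a digit $i_u\in\{0,\dots,b-1\}$ for each non-root node $u$ on the path to $x$. Place it at $(x,\lfloor\sum_ui_u\phi_u(x)\rfloor)$. By (a), different bonds get different points, of height less than $b^h$.

Place each terminal of a subwire at the bond over the corresponding end leaf whose remaining digits are zero. By (b), a point receives at most 12 bits.

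The bits of a repeater belonging to a node $v$ lie over one leaf or two adjacent leaves. They share their digits at $v$ and above, and by (c) these digits change the height by $O(1)$ in total. Their other digits contribute $O(1)$ by (b). So the drawing is bounded. □

A wire can be laid along any lattice walk $\gamma$ of length $\ell$ in $\mathbb Z^d$ that consists of $O(1)$ axis-parallel runs. Send $(x,y)$ to $\gamma(x)+y(1,\dots,1)$. The drawing remains bounded and stays within $O(w)$ of the walk. A walk that is too short is padded by going back and forth along one line, in $O(1)$ runs of length $O(\ell)$.

## 4. Beads

Fix a constant $D$ for which there are vertex-transitive $D$-regular graphs with second eigenvalue at most $D/1000$, with one of size in $[x,2x]$ for every large $x$ [18]. In such a graph on $V$ vertices, every set $Q$ spans $e(Q)$ edges, where
$$2e(Q)\le D|Q|\,(|Q|/V+0.001).\tag{1}$$

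Take $k=13$, and fix $A$ so large that Lemma 3.1 holds and
$$2eD\,\big((D+1)p\big)^{1/(4D+4)}\le D^{-300}.\tag{2}$$
Fix $K$ as in Section 3.2. Then fix $\varepsilon\le p$ so that the direct implementation is $\eta$-faithful for every $\varepsilon$-weak $\nu$. These constants are absolute.

A *plain wire* is a directly implemented wire with these constants and two extra coin tosses. One decides whether to reverse it, and the other whether to complement both terminals. The law of its table is invariant under both operations, and the table is good with probability at least $1-p$. The table always takes values in $[0,4K]$, because each terminal occurs in just one of the wire's terms.

A *bead* of size $V$ is one of the graphs above, with a bit at each vertex and independent plain wires of a common shape as edges. Put $\rho=\lfloor0.01\log_DV\rfloor$. Choose greedily at least $V^{0.9}$ vertices at mutual distance more than $3\rho$, and call them *ports*. Only ports will be attached to anything else. Below, $V$ is large, and the estimates are uniform in $\nu$ and in the shapes of the wires.

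**Lemma 4.1.** *With probability at least $1-V^{-1/4}$ a bead is sound, in the following sense. It has a core, containing more than half of its vertices, such that:*

1. *whatever the port values $x_i$, every minimizer of the bead's cost is constant on the core;*
2. *the least cost with core value $z$ is $\beta_0(z)+\sum_i\beta_i(z,x_i)$, where $\min_x\beta_i(z,x)=0$;*
3. *$\operatorname{osc}\beta_0\le V^{0.7}$.*

**Proof.** Call a vertex *defective* if $|g_v|>1$ or one of its wires is not good. This has probability at most $(D+1)p$, independently for pairwise nonadjacent vertices. At most $(eD)^t$ connected sets of size $t$ contain a given vertex. If such a set has $t/4$ defective vertices, it has $t/(4D+4)$ pairwise nonadjacent ones. So by (2),
$$\Pr[\text{some connected $t$-set through $v$ has at least $t/4$ defective vertices}]\le D^{-300t}.\tag{3}$$

Mark the ports and the defective vertices one at a time. Then repeatedly mark any vertex with at least $D/50$ marked neighbours. By (1), a marked component $Q$ with $|Q|\le V/1000$ spans at most $D|Q|/1000$ edges. So at most $|Q|/20$ of its vertices were marked by the second rule.

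If a component ever reaches size $\rho$, the first one to do so has size $t\le D\rho$. It contains at most $2t/\rho$ ports, and hence at least $t/4$ defective vertices. By (3) this has probability at most $1/V$. Assume from now on that all marked components have fewer than $\rho$ vertices.

Let the core be the unmarked set. At least $0.99D$ edges per marked vertex enter the core, and each core vertex receives fewer than $D/50$ of them. So the core is a majority.

Given a configuration, let $Q$ be the smaller of the two value classes in the core, and suppose it is nonempty. By (1), at least $0.47D|Q|$ edges join $Q$ to the other class, and these are good. Flipping $Q$ gains at least $0.47D|Q|(K-1)$ on these edges. It loses at most $(0.08KD+D/2+1)|Q|$ on edges to marked vertices, edges inside $Q$, and fields. The gain is larger, which proves 1.

With the core fixed, the marked components are optimized independently, and each contains at most one port. This proves 2, with $\beta_0(z)$ the least cost when the ports are free.

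For 3, write $\beta_0(1)-\beta_0(0)=\sum_v\xi_v$. A core vertex takes the contribution of its field and half that of each wire to another core vertex. A marked component, with its incident wires, shares its contribution equally among its vertices. Then $|\xi_v|\le4KD$.

Define a *local version* of $\xi_v$ by running the marking only within distance $\rho$ of $v$. Set it to 0 if a component of size $\rho$ appears. Each marked component is generated by its own ports and defective vertices, so under our assumption the local version equals $\xi_v$.

The local versions have mean zero, because negating all fields and complementing all wire terminals preserves the law and changes their signs. They are independent at distance more than $2\rho+1$. Their sum therefore has variance $O(VD^{2\rho})\le V^{1.1}$. Chebyshev's inequality finishes the proof. □

We regard a sound bead as one parameter, namely its core value. A *link* is a plain wire joining ports of two beads, possibly with one terminal complemented. A *pin* is a term $Kx$ or $K(1-x)$ at a port. Each port is used at most once.

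**Lemma 4.2.** *Take two beads of size at least $V$, any shape for the links, and a number $\alpha$ with $|\alpha|\le V^{0.8}$. One can attach at most $|\alpha|$ links so that the following holds except with probability $1/V$. If the beads are sound, the links and the $\beta_i$ of their ports contribute $\alpha[z\ne z']$, up to an error of oscillation at most $V^{0.7}$. In the same way, pins implement $\alpha z$.*

**Proof.** A link with table $T$ contributes
$$G(z,z')=\min_{x,x'}\{\beta_i(z,x)+T(x,x')+\beta'_j(z',x')\}\in[0,4K].$$
Replace $\beta_i$ and $\beta'_j$ by their local versions, defined as above. Ports are far apart and the graphs are vertex-transitive, so the functions $G$ of different links become independent and identically distributed. By symmetry, $\mathbb EG=\text{const}+\kappa[z\ne z']$ for some $\kappa$. Complementing one terminal changes the sign of $\kappa$.

A port's marked component of size $t\in[2,\rho)$ has at least $19t/20-1\ge t/4$ defective vertices. So by (3), with probability at least $0.99$, both ports are nondefective and alone in their components, and $T$ is good. Then a port pays more than $4K$ for disagreeing with its core, and $G=T$. Hence $\kappa\ge0.99(K-1)-0.04K\ge1$.

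Use $\lfloor|\alpha|/\kappa\rfloor$ links of the appropriate sign and apply Hoeffding's inequality. The argument for pins is the same. □

We call a coefficient *accurate* when this error bound holds. Every quadratic polynomial in bits is a constant plus a combination of the functions $[z\ne z']$ and $z$. Any term $P$ becomes quadratic with auxiliary bits $w_y$, since
$$P(x)=\max P+\min_w\sum_yw_y\,(\max P-P(y))\,(\operatorname{dist}(x,y)-1),\tag{4}$$
where $\operatorname{dist}$ is Hamming distance. So beads can implement arbitrary terms.

## 5. Many ground states in two dimensions

**Theorem 5.1.** *There are constants $r,\varepsilon,c>0$ with the following property. For every $\varepsilon$-weak $\nu$ there is a deterministic cost function $C$ of range $r$ on $\mathbb Z^2$ such that, almost surely, $C^g$ has ground states $x^\zeta$, $\zeta\in\{0,1\}^{\mathbb N}$, any two of which differ on a set of upper density at least $c$.*

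### 5.1. A tree of zones

Let $j_0$ be a large constant. For $j\ge j_0$ put
$$N_j=j^2,\qquad A_j=j^{20},\qquad E_j=(40K)^j(j!)^4,\qquad\theta_j=4KN_{j-1}E_{j-1}.$$
Then $E_j\ge10N_j\theta_j$. Zones of level $j$ use beads of a size $V_j\in[E_j^{4/3},2E_j^{4/3}]$. The ratios $E_{j-1}/V_j^{0.7}$ and $V_j^{0.8}/E_j$ grow faster than every power of $j$.

Each zone has a *head* $z$ of $N_j$ beads. A zone of level $j_0$ is a leaf and has nothing else. A zone of level $j>j_0$ has $A_j$ children, and an *output* $y_i$ of $N_{j-1}$ beads for each child. It also has a key $u\in[q]$, where $q=M^22^{A_j}$ and $M=4^{N_j}$.

Choose for the zone a uniformly random $\mathbb F_2$-affine map $\pi$ from pairs $(z,u)$ to tuples $y$. A circuit of size $j^{O(1)}$ computes $\pi(z,u)$ and $\lfloor\log u\rfloor$. Penalize each incorrect gate by $j^{30}\theta_j$, charge $\theta_j$ times the computed logarithm, and apply (4). This gives a quadratic polynomial whose minimum over auxiliary bits is $\theta_j\lfloor\log u\rfloor$ if $y=\pi(z,u)$, and at least $j^{30}\theta_j$ otherwise. Implement it by Lemma 4.2.

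*Tie* each bit of $y_i$ to the corresponding bit of the $i$th child's head, by implementing $E_{j-1}[z\ne z']$ with Lemma 4.2. The ports for ties are reserved in advance.

The whole system is the union of an increasing sequence of *central* zones, one of each level, together with their descendants. A central zone is modified in one respect: its output to its central child is the first $N_{j-1}$ bits of $z$.

If a zone's beads are sound, everything attached below its $i$th output minimizes to a table $T_i(y_i)$. There are at most $N_{j-1}E_{j-1}$ tie links, each of oscillation at most $4K$, and each $\beta_i(z,\cdot)$ has minimum 0. Hence
$$\operatorname{osc}T_i\le\theta_j,$$
whatever has gone wrong further down. These tables are independent of $\pi$.

Say that a zone of level $j>j_0$ *works* if:

(i) its beads and its children's heads are sound, and its coefficients and the ties to its children are accurate;

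(ii) the function $T$ of Lemma 2.1, formed from its noncentral children, has oscillation at most $4N_j\theta_j$;

(iii) any two distinct pairs $(z,u)$ give equal outputs to at most a fraction $4/N_{j-1}$ of the children.

A leaf works if its head is sound.

**Lemma 5.2.** *A zone of level $j$ works with probability at least $1-2^{-j}$. In any ground state, the outputs of a working zone are those prescribed by its head and key, and the head of each working child equals the output tied to it.*

**Proof.** Condition (i) fails with probability at most $j^{O(1)}V_{j-1}^{-1/4}$. By Lemma 2.1 with $R=2$, condition (ii) fails with probability at most $4\cdot2^{-N_j}$.

For (iii), there are $2^{5N_j+A_j}$ differences of pairs $(z,u)$. The linear part of $\pi$ maps each nonzero difference to a uniform tuple. This tuple has at least $3A_j/N_{j-1}$ zero entries with probability at most $2^{A_j}2^{-3A_j}$. So (iii) fails with probability at most $2^{5N_j-A_j}$, with room to spare for a central child. The first assertion follows.

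In a working zone the implementation errors have total oscillation at most $\theta_j$. An incorrect gate costs more than all fees and all tables $T_i$ can repay. So for each value of the head, the minimum has correct outputs. As a function of the head, this minimum has oscillation at most $(4N_j+2)\theta_j\le0.6E_j$. The same bound holds for a working leaf.

A head that disagrees with its parent's output pays at least $0.9E_j$ extra in the ties. Correcting the head and re-optimizing its finite subtree would lower the cost. □

### 5.2. The layout

Let $\ell_{j_0}=(j_0!)^{10}$, $\mu_j=\lfloor\ell_{j-1}/j^2\rfloor$ and $\ell_j=j^{10}(\ell_{j-1}+\mu_j)$. A zone of level $j$ occupies a square of side $\ell_j$, divided into $A_j$ equal square cells. Each child occupies the upper right corner of a cell. The rest of the square forms the zone's *corridors*, of width $\mu_j$. The square of a leaf is all corridor. Central children occupy a middle cell, so the central squares exhaust the plane.

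Since $\prod_j(1+j^{-2})$ converges, $\ell_j=\Theta((j!)^{10})$, and a square of level $j$ contains $\Omega(\ell_j^2)$ leaves.

All wires of a zone, including the ties to its children, have one shape. Its length is $\Theta(\ell_j)$ and its width is $w_j=O(\ell_j^{1/4})$. The zone has $(j!)^{16/3+o(1)}$ vertices. Place them $w_{j+1}$ apart on the diagonal of its lower left corner. They take up length $(j!)^{47/6+o(1)}=o(\mu_j)$, so they fit.

An internal wire follows the row of one end and the column of the other. A tie follows the row of the parent's vertex, then a private column in the corridor to the left of the child, and then the row of the child's vertex. Private columns are $w_j$ apart. Padding is done along the first row, within the left half of the square.

Corridors of different zones are disjoint. Each is used only by its own zone and that zone's parent, and each of its points lies on $O(1)$ runs of wires. So the whole drawing is bounded.

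**Proof of Theorem 5.1.** By Lemma 5.2 and Borel–Cantelli, almost surely all central zones above some level work.

Given $\zeta$ and a large $h$, minimize the cost of the subtree of the central zone of level $h$, with the cores of its head fixed to the first $N_h$ bits of $\zeta$. Let all other sites follow their fields. The argument of Lemma 5.2 applies to this minimizer. So every central head between the last failure and level $h$ carries a prefix of $\zeta$.

Let $x^\zeta$ be a pointwise limit point as $h\to\infty$. Every finite set of sites is eventually optimized freely, together with all terms that touch it. Thus $x^\zeta$ is a ground state, and all its sufficiently high central heads carry prefixes of $\zeta$.

Consider the central square of level $j$. Call one of its leaves *lost* if it lies in the central child, or if some zone on the path down to it fails to work. The lost fractions of the noncentral children are independent, each with mean at most $\sum_{i\ge j_0}2^{-i}\le1/8$. By Hoeffding's inequality and Borel–Cantelli, almost surely at most a quarter of the leaves are lost for all large $j$. This event does not depend on $\zeta$.

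Let $\zeta\ne\zeta'$. For large $j$, the central head of level $j$ differs in $x^\zeta$ and $x^{\zeta'}$. Follow this disagreement down to the leaves that are not lost. By (iii), it stops at level $i$ for at most a fraction $4/N_{i-1}$ of all leaves, and $\sum_{i>j_0}4/N_{i-1}\le1/4$.

So at least half of the leaves have different heads in the two ground states. This gives $\Omega(\ell_j^2)$ differing sites in a square of side $\ell_j$ containing the origin.

So far $C$ has been random, through the maps $\pi$ and the coins of the wires. By Fubini's theorem, almost every outcome of these choices has the stated property. □

For Gaussian $\nu$, this is a system of the kind defined in [9], with the spin itself as the noised observable. Each $x^\zeta$ is a ground configuration of every finite box. Hence the zero-temperature form of (2.9) in [9] fails almost surely.

## 6. The separator exponent is optimal

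Call a CNF formula *sparse* if its clauses have at most three literals and each variable occurs at most five times.

**Theorem 6.1.** *For each $d\ge2$ there are $r,\varepsilon>0$ such that the following holds for every $\varepsilon$-weak $\nu$ and all $\delta,\gamma>0$. A randomized polynomial-time algorithm turns a sparse formula with $m$ clauses into a cost function $C$ of range $r$ on $[L]^d$, where $L^{d-1}=O(m^{1+\delta})$, and a set of sites for each variable. With probability at least $0.99$, in every ground state of $C^g$, the majorities on these sets form an assignment that violates at most $\gamma m$ more clauses than an optimal one.*

**Proof.** We use the wires of Section 3 a second time, now with $k$, $A$ and $K$ large in terms of $\delta$ and $\gamma$. In Steps 1 and 2, the symbols $K,p,\eta,\omega$ refer to these outer wires. Step 3 implements them by beads and plain wires, whose constants remain absolute.

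*Step 1: the network.* Use one wire for each occurrence of a variable in a clause. A variable has a term that charges $K$ unless its terminals are all equal. A clause has a term that charges $K/5$ if its terminals violate it.

Take an $\eta$-faithful implementation. Call a wire *intact* if it is good and the variable and clause terms at its ends are clean. The number $U$ of other wires has mean at most $6pm$. So $U\le600pm$ with probability at least $0.99$.

Fix a ground state, read each variable from its first terminal, and let $v$ be the number of violated clauses. Let $v^*$ be the optimum. Consider the total cost of the intact wires and the clean variable and clause terms.

At least $v-U$ violated clauses have only intact wires. Each such clause pays $K/5$ itself, or has a wire with unequal terminals, or has a variable that pays $K$. A variable is shared by at most five clauses. So, apart from implementation errors, this total is at least $(v-U)K/5$.

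Now give the intact wires the values of an optimal assignment, keeping all other terminals fixed. The other wires and the unclean terms are unaffected. At most $2U$ clean terms touch a wire that is not intact, and each pays at most $K$. Intact wires and implementation errors account for at most $20m$. Minimality gives
$$(v-U)K/5\le v^*K/5+2KU+20m.$$
Thus $v\le v^*+11U+100m/K$, which is at most $v^*+\gamma m$ when $A$ and $K$ are large.

*Step 2: drawing the network.* Let $t=\lceil(3m)^{1/(d-1)}\rceil$. Place at most one variable and one clause at each point of $[t]^{d-1}\times\{0\}$. Split the occurrences into five matchings, and extend each to a permutation of $[t]^{d-1}$. Every such permutation is a product of $2d-3$ permutations that each alter a single coordinate. This is the standard consequence of bipartite edge colouring used in rearrangeable networks [8], and it is computable in polynomial time.

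To change coordinate $i$ from $x_i$ to $x_i'$, climb along the last axis to height $x_i$, cross to $x_i'$, and descend. Each route then has $O(1)$ runs, and each grid line carries $O(1)$ runs.

Dilate the grid by $w$, and lay along the routes wires of width $w$ and length $\ell=\Theta(tw)$. By Lemma 3.2 we may take $\ell=O(t^{1/(1-\omega)})$. For large $k$ this is $O(t^{1+\delta})$.

*Step 3: restoring absolute constants.* The terms of the network come from a finite list depending on $\delta$ and $\gamma$. Make them quadratic by (4), and multiply them by $V^{3/4}$. Replace each bit by a bead of size $V$, reserving half its ports for each of its two terms. Implement the coefficients by Lemma 4.2.

By Lemmas 4.1 and 4.2, the relative errors are $O(V^{-0.05})$ and the failure probability of each term is $O(V^{-1/4})$. So for a large constant $V$ the implementation is $\eta$-faithful. The value of a sound bead is its majority.

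We now have a graph of degree at most $D+1$ whose edges are to be plain wires. Its edge lengths and its number of vertices per point are bounded by a constant $h$, which depends on $\delta$ and $\gamma$. Colour the vertices with $h'=O(h^{d+1})$ colours so that vertices within distance $10dh$ have different colours.

Dilate the lattice by a constant $H$. Use plain wires of length $\Theta(hH)$ and width $w'=O((hH)^{1/4})$, with $H$ so large that $h'w'\le H/2$. Shift each vertex of colour $i$ by $iw'(1,\dots,1)$, and route each edge by correcting one coordinate at a time. Pad along the first line of the route, within distance $hH$ of its start.

Every run shares a fixed coordinate with one of the edge's ends, and nearby vertices differ by at least $w'$ in every coordinate. So the number of runs near any point is bounded in terms of $d$ and the absolute constants of Section 4. Hence $r$ and $\varepsilon$ depend only on $d$.

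The numbers of links and pins are finitely many constants, which are built into the algorithm. □

The randomized exponential time hypothesis, together with sparsification [14], says that no bounded-error algorithm decides 3-SAT with $m_0$ clauses in time $2^{o(m_0)}$. In the next statement, an algorithm receives $C$ and may read binary digits of the $g_v$.

**Corollary 6.2.** *Assume this hypothesis, and let $d,r,\varepsilon$ be as in Theorem 6.1. Let $\nu$ be an $\varepsilon$-weak law whose digits can be sampled efficiently, such as a centred Gaussian of small fixed rational variance. For no $\delta>0$ is there an algorithm running in time $2^{n^{1-1/d-\delta}}$ that, for every $C$ of range $r$ on a cube of $n$ sites, finds a ground state of $C^g$ with probability at least $1/2$.*

**Proof.** We use the quasilinear PCP theorem [12], with the bounded-occurrence reduction of [20]. It gives a constant $\gamma>0$ and a polynomial-time map from 3-CNF formulas with $m_0$ clauses to sparse formulas with $m=m_0\log^{O(1)}m_0$ clauses. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates more than $\gamma m$ clauses of the image.

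Apply Theorem 6.1 to the image, sample $g$, and run the supposed algorithm. Accept if the decoded assignment violates at most $\gamma m$ clauses. We never accept an unsatisfiable formula, and we accept a satisfiable one with probability at least $0.49$. The logarithm of the running time is $O(m^{(1+\delta)(1-\delta)})=o(m_0)$, a contradiction. □

## 7. Extensions and conclusions

Weak random fields need not make a region independent of its separator. Under the randomized exponential time hypothesis, they also leave the exponent in the bound $2^{O(n^{1-1/d})}$ unchanged. Theorem 5.1 is consistent with the theorems of [2, 9], because two configurations can differ on a positive fraction of the sites and still have the same spatial averages.

Our constants are enormous, and three questions remain. Does Theorem 5.1 hold for a translation-invariant cost function? Does it hold at positive temperature, where a bead no longer acts exactly as one parameter? Can the lower bound of Corollary 6.2 be raised to $2^{\Omega(n^{1-1/d})}$?
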